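# Inference of network summary statistics under dependent noise: an exact characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is observed once, with false and missing edges at known rates. The errors may be dependent, and only the spectral radius $\sigma_{max}$ of their covariance matrix is controlled. Which summaries of the true network can still be estimated? We show that when $\sigma_{max}=o(n)$, with $n$ the number of vertices, a Lipschitz summary is estimable at all error rates if and only if it is asymptotically determined by color refinement, or equivalently by tree counts. One polynomial-time denoiser estimates all such summaries. If the error rates satisfy $\sqrt p+\sqrt q\ge1$, the minimax risk of *every* Lipschitz summary is asymptotically half its largest variation among networks with equal tree counts. This threshold is sharp. For summaries continuous in cut distance we find the limiting risk at all error rates, and for the density of a subgraph of girth $\gamma$ it has order $(p+q)^{\gamma-1}$. We also characterize the estimable summaries under stronger and weaker dependence, and extend the main result to sparse networks.

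## 1 Introduction

Networks are usually built from imperfect measurements and then described through summary statistics. Balachandran, Airoldi and Kolaczyk (2013), hereafter BAK, formalized the resulting estimation problem. One observes
$$W_{obs}=W_{true}+W_{noise}$$
and seeks $g(W_{true})$ for a Lipschitz function $g$ of the adjacency matrix. They proposed to denoise $W_{obs}$ spectrally and then evaluate $g$.

Dependence is intrinsic here, because the same measurements on a vertex enter the decisions on all of its potential edges. BAK showed that an ideal estimator, which knows the true eigenvectors, can be controlled through a single number: the spectral radius $\sigma_{max}$ of the noise covariance. Their rates for the feasible estimator assume independence, and they singled out dependent noise as perhaps the most interesting direction left open.

Later work has concentrated on particular summaries. Balachandran, Kolaczyk and Viles (2017) describe the error in naive subgraph counts. Chang, Kolaczyk and Yao (2022) estimate all subgraph densities under independent errors, noting that a variance bound suffices for the edge density. MacDonald and Kolaczyk (2026) extend this to dynamic networks, again with independent errors, and Shen and Kolaczyk (2026) study the most central vertices. We know of no characterization of the summaries that can be estimated under dependence.

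This paper gives one. It makes no structural assumption on the true network.

| Assumption on the errors | Estimable Lipschitz summaries |
|---|---|
| $\sigma_{max}\le\sigma_n$, with $n\lesssim\sigma_n\ll n^2$ | those determined by the number of edges |
| $\sigma_{max}\le\sigma_n$, with $1/4\le\sigma_n\ll n$; or pairwise or three-wise independence | those determined by tree counts |
| asymptotic $k$-wise independence, for any fixed $k\ge4$ | those continuous in the cut norm |

In each row the condition is sufficient at all error rates and necessary once $\sqrt p+\sqrt q\ge1$. The middle row is our main result. It says that degree distributions, walk counts and the largest eigenvalue survive weakly correlated noise, whereas triangle density, clustering and modularity cannot be recovered by any method. The impossibility persists even if the noise distribution is known completely.

We draw on several literatures. Equivalence under tree counts is classical (Tinhofer 1986; Ramana, Scheinerman and Ullman 1994; Dvořák 2010; Dell, Grohe and Rattan 2018). Its limit theory is due to Grebík and Rocha (2022), Böker (2021) and Hladký and Hng (2023). It describes the power of message-passing neural networks (Böker et al. 2023), and Dan (2026) studies the blind spots of tree-based tests. Those results limit a class of procedures, whereas ours apply to all estimators. Alon and Nussboim (2008) showed that a pairwise independent random graph can consist of two cliques, while four-wise independence forces quasirandomness. That contrast is the closest precedent for the last two rows of the table.

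Section 2 sets up the problem, Section 3 states the results, and Section 4 gives examples. Section 5 lists what remains open. Proofs are in the appendices.

## 2 Background and approach

### 2.1 Background and notation

Let $\mathcal W_n$ be the set of adjacency matrices of simple graphs on $[n]$. Write $W=W_{true}$ and $Y=W_{obs}$, both in $\mathcal W_n$. The Type I and Type II error rates $q$ and $p$ are known, with $\rho=1-p-q>0$. They are fixed except in Section 3.4. For each vertex pair $e$,
$$\mathbb E\,Y_e=q+\rho W_e. \tag{2.1}$$
Following BAK, let $\widetilde W_e=(Y_e-q)/\rho$, with zero diagonal. Then $Z=\widetilde W-W$ has mean zero and entries bounded by $1/\rho$.

For an $n\times n$ matrix $M$, put $M(v,A)=\sum_{u\in A}M(v,u)$ and
$$\|M\|_1=\frac1{n^2}\sum_{u,v}|M(u,v)|,\quad \|M\|_2^2=\frac1{n^2}\sum_{u,v}M(u,v)^2,\quad \|M\|_\square=\frac1{n^2}\max_{S,A}\Big|\sum_{v\in S}M(v,A)\Big|.$$
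A *summary* $g$ is a sequence of real functions on $\mathcal W_n$ that are invariant under relabeling of the vertices. It is *Lipschitz* if $|g(W)-g(W')|\le\|W-W'\|_1$. This is BAK's condition, on their $n^{-2}$ scale.

A *noise model* specifies the permitted laws of $Y$ given $W$. All our models require (2.1).

1. In $\mathcal S(\sigma)$, the covariance matrix of $(Y_e)$, indexed by unordered pairs, has spectral radius at most $\sigma$.
2. In $\mathcal I_2$, the $Y_e$ are pairwise independent. Thus $\mathcal I_2\subset\mathcal S(1/4)$.
3. In $\mathcal I_k(\tau)$, they are pairwise independent, and the joint law of any $k$ of them is within total variation $\tau$ of the product law.

The minimax risk, over possibly randomized estimators, is
$$R_n(g,\mathcal N)=\inf_{\hat g}\ \sup_{W\in\mathcal W_n}\ \sup_{\text{laws in }\mathcal N}\mathbb E\,|\hat g(Y)-g(W)|.$$
We call $g$ *estimable* if this tends to zero.

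Let $t(F,W)=n^{-|V(F)|}\sum_{x:V(F)\to[n]}\prod_{ij\in E(F)}W(x_i,x_j)$ be the density of a graph $F$. Write $W\equiv W'$ if $t(F,W)=t(F,W')$ for all trees $F$. We use the following known fact (Ramana et al. 1994; Dell et al. 2018, Theorem 1).

> For $W,W'\in\mathcal W_n$, we have $W\equiv W'$ if and only if, after relabeling, they have a *common equitable partition*. This is a partition of $[n]$ such that, for each class $A$, the numbers $W(v,A)$ and $W'(v,A)$ are equal and depend only on the class of $v$.

Equivalently, color refinement does not distinguish the two graphs. For example, regular graphs of the same degree are equivalent. Define
$$\omega_n^{tree}(g)=\max\{g(W)-g(W'):W\equiv W'\}.$$
Define $\omega_n^{edge}(g)$ in the same way over pairs with equally many edges, and $\omega^{cut}_{n,\delta}(g)$ over pairs with $\|W-W'\|_\square\le\delta$.

### 2.2 Approach through color refinement

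A bound on $\sigma_{max}$ controls $Zh$ for each fixed vector $h$, but it does not control the operator norm of $Z$. So the observed degrees are reliable, while the observed eigenvectors need not be. Grouping vertices by observed degree nearly reproduces a grouping determined by $W$. Degrees into these groups are then reliable in turn, and we can iterate. We stabilize the iteration by random rounding, a device familiar from replicable learning (Impagliazzo et al. 2022). We stop it by an energy argument, as in regularity lemmas (Frieze and Kannan 1999).

For the converse, we show that a slightly edited and randomly relabeled network can itself serve as pairwise independent noise. We superimpose two equivalent networks symmetrically, so that either could be the signal and the other the noise. The symmetry device is that of symmetrizable arbitrarily varying channels (Csiszár and Narayan 1988).

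## 3 Main results

We first define the denoiser. It takes an integer $T$ and the matrix $M=\widetilde W/\alpha$. The scale $\alpha$ equals $1$ except in Section 3.4. Let $\langle x\rangle$ denote truncation of $x$ to $[0,1]$.

1. *Refine.* Let $c_0$ be the constant coloring of $[n]$, and $K_0=1$. Given a coloring $c_\ell$ with a palette of size $K_\ell$, draw $\xi_\ell$ uniformly from $[0,1)$ and set
$$c_{\ell+1}(v)=\Big(c_\ell(v),\ \big(\big\lfloor TK_\ell\,\langle n^{-1}M(v,c_\ell^{-1}(a))\rangle+\xi_\ell\big\rfloor\big)_a\Big),$$
where $a$ ranges over the palette. The new palette has size $K_{\ell+1}=K_\ell(TK_\ell+1)^{K_\ell}$.

2. *Average.* Stop at a uniformly random $\ell\in\{0,\dots,T-1\}$ and call the coloring $\hat c$. Let $\hat\beta(a,b)$ be the truncated average of $M$ over $\hat c^{-1}(a)\times\hat c^{-1}(b)$, or zero if this set is empty.

3. *Rebuild.* Let $m=\lfloor n/(TK_T)\rfloor$. Split each color class into as many cells of size $m$ as possible. Between distinct cells of colors $a$ and $b$, place a regular bipartite graph of degree $\lfloor\alpha m\hat\beta(a,b)\rfloor$, for instance a circulant. Add no other edges, and call the result $\widehat W$.

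We always take $n\ge2TK_T$, so the procedure runs in polynomial time.

### 3.1 The minimax risk of a Lipschitz summary

**Theorem 1.** *Let $1/4\le\sigma_n=o(n)$, and let $\mathcal N$ be $\mathcal S(\sigma_n)$ or $\mathcal I_2$. The $o(1)$ terms below are uniform over Lipschitz summaries $g$.*

1. *(Denoising) If $T\to\infty$ slowly enough, then uniformly over $W$ and the noise law,*
$$\mathbb E\min_{W^*\equiv\widehat W}\|W^*-W\|_1\to0.$$
*Consequently $g(\widehat W)$ has risk at most $\omega_n^{tree}(g)+o(1)$, and $R_n(g,\mathcal N)\le\frac12\omega_n^{tree}(g)+o(1)$.*

2. *(Exact Risk) If $\sqrt p+\sqrt q\ge1$, then*
$$R_n(g,\mathcal N)=\tfrac12\,\omega_n^{tree}(g)+o(1).$$

3. *(Sharpness of the Threshold) If $\sqrt p+\sqrt q<1$, this formula fails. There are a Lipschitz $g$ and $\delta>0$ with $\omega_n^{tree}(g)\to2\delta$ and $R_n(g,\mathcal N)\le\delta/2+o(1)$.*

4. *(Known Noise Law) Let $\sqrt p+\sqrt q\ge1$. For every $\omega_0>0$ there is $\kappa>0$ with the following property. If $n$ is large and $\omega_n^{tree}(g)\ge\omega_0$, there is a single law of $Y$ given $W$, satisfying (2.1) and with three-wise independent entries, under which every estimator has maximum risk at least $\kappa$.*

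The proof occupies Appendices A and B. Thus a Lipschitz summary is estimable at all error rates exactly when $\omega_n^{tree}(g)\to0$. Above the threshold, plugging in the one network $\widehat W$ is asymptotically minimax within a factor of two for all Lipschitz summaries simultaneously.

For $p=q$ the threshold is $1/4$. The rates $p=0.4$ and $q=0.35$, which BAK take from the protein interaction literature, lie above it.

### 3.2 Stronger and weaker dependence

**Theorem 2.** *Let $g$ be Lipschitz. In both statements, "$\le$" holds at all error rates, and equality holds if $\sqrt p+\sqrt q\ge1$.*

1. *(Strong Dependence) If $n\le\sigma_n=o(n^2)$, then*
$$R_n(g,\mathcal S(\sigma_n))=\tfrac12\,\omega_n^{edge}(g)+o(1).$$

2. *(Weak Dependence) For every fixed $k\ge4$,*
$$\lim_{\tau\downarrow0}\limsup_nR_n(g,\mathcal I_k(\tau))=\tfrac12\lim_{\delta\downarrow0}\limsup_n\omega^{cut}_{n,\delta}(g).$$

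Appendix C contains the proof. It also shows that the estimable class in part 1 is unchanged if $\sigma_n$ is any fixed positive multiple of $n$.

The upper bound in part 2 is attained from BAK's spectral estimator. Spectral denoising is therefore the right tool once fourth-order dependence is controlled. Approximate independence of any higher fixed order adds nothing.

### 3.3 Arbitrary error rates

Many summaries, including all subgraph densities, are continuous functions on the compact space of graphons under cut distance (Lovász 2012). For these we can find the risk on both sides of the threshold.

For graphons $U$ and $U_{obs}$, write $U\rightsquigarrow U_{obs}$ if there are a probability space, a sub-$\sigma$-field $\mathcal F$, and symmetric kernels $w,a,b$ with the following properties.

- The kernel $w$ is $\mathcal F\otimes\mathcal F$-measurable and represents $U$, while $a+b$ represents $U_{obs}$.
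- We have $0\le a\le w$ and $0\le b\le1-w$.
- For each bounded $\mathcal F$-measurable $h$ and almost every $x$,
$$\int[a-(1-p)w](x,y)\,h(y)\,dy=\int[b-q(1-w)](x,y)\,h(y)\,dy=0. \tag{3.1}$$

Here $a$ and $b$ are the densities of retained and false edges. Condition (3.1) says that each vertex sees the nominal error rates toward every group of vertices in $\mathcal F$.

**Theorem 3.** *Let $\mathcal N$ be as in Theorem 1, and let $0<p+q<1$.*

1. *(Limiting Risk) If $g$ is continuous in cut distance, then*
$$\lim_nR_n(g,\mathcal N)=\tfrac12\sup\{g(U)-g(U'):U\rightsquigarrow U_{obs}\text{ and }U'\rightsquigarrow U_{obs}\text{ for some }U_{obs}\}.$$

2. *(Forests) If $F$ is a forest, then $\mathbb E|t(F,\widetilde W)-t(F,W)|\le C_{F,\rho}\,\sigma_n/n$.*

3. *(Subgraphs with Cycles) If $F$ has girth $\gamma<\infty$, then*
$$c_F(p+q)^{\gamma-1}\le\lim_nR_n(t(F,\cdot),\mathcal N)\le C_F(p+q)^{\gamma-1},$$
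*where the positive constants depend only on $F$.*

See Appendix D for the proof. However small the error rates, a subgraph density is estimable if and only if the subgraph is a forest. Under independent errors, by contrast, all subgraph densities are estimable (Chang et al. 2022).

### 3.4 Sparse networks

For a sparse network, errors should be measured relative to its density. Let $\mathcal W_n(\alpha,\eta)$ consist of those $W$ for which $\|W/\alpha-B\|_\square\le\eta$ for some symmetric $B$ with entries in $[0,1]$. Thus $\mathcal W_n(1,0)=\mathcal W_n$. If $n\alpha\to\infty$ and $\eta>0$ is fixed, the class contains with high probability any random graph with independent edges of probability at most $\alpha$.

Let $R_n^\eta(g)$ and $\omega_n^\eta(g)$ denote $R_n(g,\mathcal I_2)$ and $\omega_n^{tree}(g)$ with the true networks restricted to $\mathcal W_n(\alpha,\eta)$.

**Theorem 4.** *Let $\alpha=\alpha_n\le1$ satisfy $n\alpha\to\infty$. Suppose that $q=O(\alpha)$, that $\rho$ is bounded away from zero, and that $\alpha g$ is Lipschitz. Then*
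$$\lim_{\eta\downarrow0}\limsup_nR_n^\eta(g)\le\tfrac12\lim_{\eta\downarrow0}\limsup_n\omega_n^\eta(g),$$
*with equality if $q\ge(1-p)\alpha$.*

This is proved in Appendix E. The average degree may diverge arbitrarily slowly. The condition for equality says that false edges are at least as dense as retained true edges.

## 4 Examples

### 4.1 Correlation networks

Take $n$ independent Gaussian variables and three samples of each. Join two variables when their sample correlation exceeds the one-sided critical value of level $q\in(0,1/2)$. The true network is empty.

The centered, normalized data vectors are independent and uniform on a circle. By rotation invariance the errors are pairwise independent, so their covariance is exactly that of independent errors. Yet $Y$ is a geometric graph whose clustering coefficient tends to $3/4$. Spurious clustering of this kind is well documented in brain networks (Zalesky, Fornito and Bullmore 2012).

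Here $\widetilde W$ has eigenvalues of order $n$, so spectral truncation retains a constant fraction of the noise energy. Its signed row sums are only $O_P(\sqrt{n\log n})$. The maximum-degree bound in BAK's Theorem 3(1) therefore requires absolute row sums.

### 4.2 Clustering and modularity

Fix any $q>0$ and an integer $L\ge1/q$. Let $X$ join the vertices that receive the same one of $L$ independent uniform labels, and let $X'\sim G(n,1/L)$. Both have pairwise independent edges of probability $1/L$. Their clustering coefficients tend to $1$ and $1/L$, and their modularities tend to $1-1/L$ and $0$.

By Lemma 4 below, each summary has risk at least $(1-1/L)/2-o(1)$ under $\mathcal I_2$. Since $L$ can be arbitrarily large, both minimax risks tend to $1/2$. This is the risk of ignoring the data.

### 4.3 Summaries that survive

By Theorem 1(1), $g(\widehat W)$ is consistent whenever $g$ is invariant under $\equiv$ and has a modulus of continuity in $\|\cdot\|_1$ that does not depend on $n$. This covers Lipschitz functionals of the normalized degree distribution and normalized walk counts. It also covers the largest eigenvalue divided by $n$, which is determined by walk counts and changes by at most $\|W-W'\|_1^{1/2}$.

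The normalized branching factor and the degree assortativity are rational functions of tree densities. They are estimable when their denominators stay away from zero.

## 5 Concluding remarks

Second-order information about network noise supports inference on the summaries determined by color refinement. Inference on clustering or community structure needs assumptions on the joint behavior of at least four errors, or further assumptions on the network.

Several questions remain. First, the uniform $o(1)$ in Theorem 1 decays very slowly, because $K_T$ grows like a tower. Individual summaries can do much better, as Theorem 3(2) shows. Second, below the threshold we have only an upper bound for summaries that are not cut-continuous. Third, Theorem 4 excludes bounded average degree and unbounded degree heterogeneity. Finally, the upper bounds use known error rates. The lower bounds of course persist when the rates are unknown.

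## Appendix A: Analysis of the denoiser

We treat general $\alpha$. Let $W\in\mathcal W_n(\alpha,\eta)$, with associated matrix $B$. Assume $\eta\le1\le n\alpha$, $q\le\lambda\alpha$, and
$$\mathbb E\sum_v|Z(v,A)|\le\zeta\alpha n^2\quad\text{for every fixed }A\subset[n]. \tag{A.1}$$
For Theorem 1, take $\alpha=\lambda=1$, $\eta=0$, $B=W$ and $\zeta=\rho^{-1}\sqrt{\sigma_n/n}$. Constants $C$ depend only on $T$, $\lambda$ and a lower bound for $\rho$. Constants $C_0$ are absolute.

For a coloring $c$, let $P_c$ be the matrix that averages over color classes. Multiplication by $P_c$ on either side contracts $\|\cdot\|_1$, and for any matrix $N$,
$$\|NP_c\|_1=n^{-2}\sum_{v,a}|N(v,c^{-1}(a))|.$$
For a symmetric array $\beta$ with entries in $[0,1]$, put $\beta_c(u,v)=\beta(c(u),c(v))$ and
$$\Delta(N;c,\beta)=\|(N-\beta_c)P_c\|_1.$$
We compare the colorings $\hat c_\ell$ computed from $M$ with the ideal colorings $c_\ell$ computed from $B$ using the same $\xi_\ell$. Their projections are $\hat P_\ell$ and $P_\ell$.

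**Lemma 1.** *For all values of the $\xi_\ell$, we have $T^{-1}\sum_{\ell<T}\|BP_\ell-P_\ell BP_\ell\|_1\le2T^{-1/2}$.*

*Proof.* If $c_{\ell+1}(v)=c_{\ell+1}(v')$, then $|B(v,A)-B(v',A)|\le n/(TK_\ell)$ for each class $A$ of $c_\ell$. Hence $\|BP_\ell-P_{\ell+1}BP_\ell\|_1\le1/T$. The projections are nested, so
$$\|P_{\ell+1}BP_\ell-P_\ell BP_\ell\|_2^2\le\|P_{\ell+1}BP_{\ell+1}\|_2^2-\|P_\ell BP_\ell\|_2^2.$$
The right sides sum to at most $1$. Now use $\|\cdot\|_1\le\|\cdot\|_2$ and Cauchy–Schwarz. $\square$

**Lemma 2.** $\mathbb E\,\Delta(W/\alpha;\hat c,\hat\beta)\le4T^{-1/2}+C(\zeta+\eta)$.

*Proof.* Let $S_\ell=\{v:\hat c_\ell(v)\ne c_\ell(v)\}$ and $s_\ell=|S_\ell|/n$. Entrywise $Z\ge-(q/\rho+W)$, so $|Z|\le Z+2q/\rho+2W$. Therefore
$$\frac1{\alpha n^2}\sum_{u\in S_\ell}\sum_v|Z(u,v)|\le\frac1{\alpha n^2}\sum_u|Z(u,[n])|+2(\lambda/\rho+1)s_\ell+2\eta.$$
The quantity $\|Z\hat P_\ell\|_1/\alpha$ exceeds $\|ZP_\ell\|_1/\alpha$ by at most twice the left side. Since $c_\ell$ is independent of the noise, (A.1) gives $\mathbb E\|ZP_\ell\|_1/\alpha\le K_\ell\zeta$. Also $\|(W/\alpha-B)\hat P_\ell\|_1\le2K_\ell\eta$. With $N=M-B$, these bounds give
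$$\mathbb E\|N\hat P_\ell\|_1\le C(\zeta+\eta+\mathbb Es_\ell). \tag{A.2}$$

Next,
$$n^{-2}\sum_{v,a}\big|M(v,\hat c_\ell^{-1}(a))-B(v,c_\ell^{-1}(a))\big|\le\|N\hat P_\ell\|_1+2s_\ell.$$
The shift $\xi_\ell$ is independent of these quantities, and $\mathbb P(\lfloor x+\xi_\ell\rfloor\ne\lfloor x'+\xi_\ell\rfloor)\le|x-x'|$. Thus
$$\mathbb Es_{\ell+1}\le\mathbb Es_\ell+TK_\ell\big(\mathbb E\|N\hat P_\ell\|_1+2\mathbb Es_\ell\big).$$
As $s_0=0$, induction with (A.2) bounds both $\mathbb Es_\ell$ and $\mathbb E\|N\hat P_\ell\|_1$ by $C(\zeta+\eta)$.

Now let $\ell$ be the stopping index. The entries of $B\hat P_\ell$ lie in $[0,1]$, so truncation can only bring the block averages closer to them. Hence
$$\Delta(W/\alpha;\hat c,\hat\beta)\le2K_\ell\eta+\|N\hat P_\ell\|_1+\|(I-\hat P_\ell)B\hat P_\ell\|_1.$$
Let $\beta$ be the block averages of $B$ under $c_\ell$. Since $(I-\hat P_\ell)\beta_{\hat c}=0$, the last term is at most $2\Delta(B;\hat c,\beta)$.

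Recoloring one vertex changes $\Delta(B;\cdot,\beta)$ by at most $3/n$: its own row contributes at most $1/n$, and each other row at most $2/n^2$. So the last term is at most $2\|BP_\ell-P_\ell BP_\ell\|_1+6s_\ell$. Lemma 1 completes the proof. $\square$

A *template* consists of a cell size $m$ and a symmetric $J\times J$ integer matrix $(r_{ij})$ with zero diagonal and entries in $[0,m]$. A graph *fits* it if there are disjoint cells $V_1,\dots,V_J$ of size $m$ such that each vertex of $V_i$ has exactly $r_{ij}$ neighbors in $V_j$, and all other vertices are isolated. Graphs in $\mathcal W_n$ fitting one template are equivalent under $\equiv$.

Step 3 of the denoiser assigns a template to any pair $(c,\beta)$ with at most $K_T$ colors. It has $J\le2TK_T$ and $r_{ij}\le\alpha m$. The next lemma is a degree-correction argument in the spirit of Hladký and Hng (2023).

**Lemma 3.** *If $\|W\|_1\le2\alpha$, some $W^*$ fitting the template of $(c,\beta)$ satisfies*
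$$\|W-W^*\|_1/\alpha\le C_0\big(\Delta(W/\alpha;c,\beta)+1/T\big)+C(n\alpha)^{-1/2}.$$

*Proof.* First consider a bipartite graph with sides of size $m$ and an integer $0\le r\le m$. Put $D=\sum_v|\deg v-r|$. We claim that $3D$ edits suffice to make the graph $r$-regular.

Delete edges at vertices of degree above $r$ until there are none. This takes at most $D$ deletions and does not increase the deviation. The two sides now have equal total deficiency. If it is positive, choose deficient vertices $u,v$ on opposite sides and a non-neighbor $v'$ of $u$ on the side of $v$.

- If $v'$ is deficient, add $uv'$.
- Otherwise $\deg v'=r>\deg v$, so $v'$ has a neighbor $u'$ not adjacent to $v$. Replace $u'v'$ by $uv'$ and $u'v$.

Each step lowers the deviation by two with at most three edits, which proves the claim.

Now choose the cells uniformly at random within the color classes, and let $a_j$ be the color of $V_j$. Abbreviate $\Delta=\Delta(W/\alpha;c,\beta)$. For $V_j$ in the class $A$, the count $W(v,V_j)$ is hypergeometric, with mean $mW(v,A)/|A|$ and variance at most $\deg v$. So for some choice of cells,
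$$D^*:=\sum_{v,j}\big|W(v,V_j)-\lfloor\alpha m\beta(c(v),a_j)\rfloor\big|\le\alpha n^2\Delta+Jn(\sqrt{2\alpha n}+1).$$
At most $n/T$ vertices lie in no cell, and their degrees sum to at most $\alpha n^2(1/T+\Delta)$. At most $\alpha mn+D^*$ edges lie inside cells. Delete both kinds of edges, and apply the claim to each pair of cells at total cost at most $3D^*$. $\square$

**Proposition 1.** *Let $\varepsilon=C_0T^{-1/2}+C(\zeta+\eta+(n\alpha)^{-1/2})$, with suitable constants.*

1. *We have $\mathbb E\min_{W^*\equiv\widehat W}\|W^*-W\|_1\le\alpha\varepsilon$.*
2. *If $W'\equiv W$, there are graphs $H,H'$ fitting one template from Step 3, on the same cells, within $\|\cdot\|_1$-distance $\alpha\varepsilon$ of $W$ and of a relabeling of $W'$, respectively. Here one may take $\zeta=0$.*

*Proof.* Part 1 combines Lemmas 2 and 3.

For part 2, relabel so that $W$ and $W'$ have a common equitable partition, and run Steps 1 and 2 on the noiseless input $W/\alpha$. By induction, every color class is a union of classes of that partition. Hence $\Delta(W'/\alpha;\hat c,\hat\beta)=\Delta(W/\alpha;\hat c,\hat\beta)$. Fix an outcome satisfying the bound of Lemma 2 with $Z=0$. Apply Lemma 3 to each graph, and relabel to align the cells. $\square$

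**Proof of Theorem 1(1).** Let $T\to\infty$ slowly enough that $\varepsilon\to0$. The first assertion is Proposition 1(1). For $W^*\equiv\widehat W$ we have
$$|g(\widehat W)-g(W)|\le\omega_n^{tree}(g)+\|W^*-W\|_1.$$
Reporting instead the midpoint of the range of $g$ over the class of $\widehat W$ halves the first term. $\square$

## Appendix B: Proof of Theorem 1, parts 2–4

**Lemma 4.** *Let $X,X'$ be independent random graphs with $\mathbb EX_e=\mathbb EX'_e=d_e$. Suppose*
$$\frac q{d_e}+\frac p{1-d_e}\ge1\quad\text{whenever }0<d_e<1. \tag{B.1}$$
*Then there are two noise laws satisfying (2.1), driven by $X$ and by $X'$, with the following properties.*

1. *Each inherits exact or approximate $k$-wise independence from its driver. Its covariance has spectral radius at most $1/4$ plus that of the driver.*
2. *For any $g$ and any $\mathcal A\subset\mathcal W_n$, every estimator has maximum risk, over $W\in\mathcal A$ and the two laws, at least*
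$$\tfrac12\,\mathbb E\big[|g(X)-g(X')|\,\mathbf 1\{X,X'\in\mathcal A\}\big].$$

*If $X$ and $X'$ have the same distribution, the two laws coincide.*

*Proof.* We need symmetric functions $f_e:\{0,1\}^2\to[0,1]$ such that, with $d=d_e$,
$$(1-d)f_e(x,0)+d\,f_e(x,1)=q+\rho x. \tag{B.2}$$
For $0<d<1$, let $h=\min(q/d,1-p)$ and set
$$f_e(0,1)=f_e(1,0)=h,\qquad f_e(0,0)=\frac{q-dh}{1-d},\qquad f_e(1,1)=\frac{1-p-(1-d)h}{d}.$$
Since $q\le h\le q/d$, we have $0\le f_e(0,0)\le q$. By (B.1), $1-p/(1-d)\le h\le1-p$, which gives $1-p\le f_e(1,1)\le1$. For $d=0$ use $q+\rho\max(x,x')$, and for $d=1$ use $q+\rho\min(x,x')$.

The law driven by $X'$ draws $X'$ and then independent $Y_e\sim\mathrm{Bern}(f_e(W_e,X'_e))$. It satisfies (2.1) by (B.2). The independence properties are inherited because coordinates are processed separately. The covariance of $Y$ is a diagonal matrix with entries at most $1/4$, plus $\Lambda\,\mathrm{Cov}(X')\Lambda$ for a diagonal $\Lambda$ with entries in $[-1,1]$. This proves part 1.

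Finally, generate $Y_e\sim\mathrm{Bern}(f_e(X_e,X'_e))$. Given $X$, this is an observation of $X$ under the law driven by $X'$. By symmetry, given $X'$ it is an observation of $X'$ under the law driven by $X$. Integrating
$$|g(X)-g(X')|\le|\hat g(Y)-g(X)|+|\hat g(Y)-g(X')|$$
over the event $\{X,X'\in\mathcal A\}$ proves part 2. $\square$

The infimum of $q/d+p/(1-d)$ over $0<d<1$ is $(\sqrt p+\sqrt q)^2$. So (B.1) always holds when $\sqrt p+\sqrt q\ge1$.

**Lemma 5.** *Let $H$ fit a template with cells $V_1,\dots,V_J$. There is a random graph $X$ with pairwise independent entries that is isomorphic to $H$ with probability at least $1-J/m$. Its means are $r_{ij}/m$ between $V_i$ and $V_j$, and zero elsewhere.*

*Proof.* Independently on each cell, let $\phi$ be a uniform permutation with probability $1-1/m$, and a uniform constant map into the cell otherwise. Any two distinct vertices of a cell then have independent uniform images. Put $X(u,v)=H(\phi(u),\phi(v))$ for $u,v$ in different cells, and zero otherwise.

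Consider distinct pairs $e,e'$, each joining two different cells. Together they contain at most two vertices of any cell, so their vertices have independent uniform images. Some endpoint of $e$ is not in $e'$. Given all the other images, $X_e$ has mean $r_{ij}/m$, because $H$ is regular between cells. Thus $X_e$ is independent of $X_{e'}$. Finally, $X\cong H$ when all $J$ maps are permutations. $\square$

**Proof of part 2.** Take $W\equiv W'$ attaining $\omega_n^{tree}(g)$. Proposition 1(2) gives $H,H'$ with $|g(H)-g(H')|\ge\omega_n^{tree}(g)-2\varepsilon$. Lemma 5 turns them into random graphs with equal means. Lemma 4 then gives
$$R_n(g,\mathcal I_2)\ge\tfrac12(1-2J/m)\,|g(H)-g(H')|.$$
Let $n\to\infty$ and then $T\to\infty$. Since $\mathcal I_2\subset\mathcal S(\sigma_n)$, this matches part 1 in both models. $\square$

**Proof of part 3.** Choose $d\in(0,1)$ with $\nu=1-q/d-p/(1-d)>0$. Write $A\cdot A'=n^{-2}\sum_{u\ne v}A(u,v)A'(u,v)$, and let $\mathrm{dist}$ be $\|\cdot\|_1$-distance minimized over relabelings.

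Draw $\Gamma,\Gamma'$ independently from $G(n,d)$ and set $Q=(\Gamma-d)/(d(1-d))$. The entries of $Q$ are $1/d$ and $-1/(1-d)$. By Hoeffding's inequality and $n!=e^{o(n^2)}$, we may fix outcomes in which all degrees are $(d+o(1))n$ and $\max_\pi|\Gamma'\cdot Q^\pi|=o(1)$, where $\pi$ ranges over relabelings. Then $\Gamma\cdot Q\to1$ and $\mathrm{dist}(\Gamma,\Gamma')\to2d(1-d)$.

Consider the test statistic $\Psi=\max_\pi Y\cdot Q^\pi$.

- If $\mathrm{dist}(W,\Gamma)\le\delta$, Chebyshev's inequality at the correct relabeling gives $\Psi\ge\rho-O(\delta)-o_P(1)$.
- If $\mathrm{dist}(W,\Gamma')\le\delta$, then $\max_\pi W\cdot Q^\pi\le O(\delta)+o(1)$. False and missing edges have densities $q(1-d)$ and $pd$, up to $O(\delta)+o_P(1)$. Bounding their contributions by the extreme entries of $Q$,
$$\Psi\le\frac{q(1-d)}d+\frac{pd}{1-d}+O(\delta)+o_P(1)=\rho-\nu+O(\delta)+o_P(1).$$

For a small fixed $\delta<d(1-d)$, comparing $\Psi$ with $\rho-\nu/2$ therefore separates the two cases, uniformly over $\mathcal S(\sigma_n)$. Define
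$$g(W)=(\delta-\mathrm{dist}(W,\Gamma))_+-(\delta-\mathrm{dist}(W,\Gamma'))_+.$$
For large $n$ this is Lipschitz, since $\mathrm{dist}(\Gamma,\Gamma')>2\delta$. Reporting $\pm\delta/2$ according to the test has risk at most $\delta/2+o(1)$.

On the other hand, Lemma 3 with one color and $\beta=d$ shows that $\Gamma,\Gamma'$ are within $o(1)$ of equivalent graphs. Hence $\omega_n^{tree}(g)\to2\delta$. $\square$

**Proof of part 4.** Construct $H,H'$ as in part 2, but first move the entries of $\hat\beta$ into $[2\epsilon,1-\epsilon]$. This adds at most $2\epsilon$ to $\Delta$. Choose $\epsilon$ small and $T$ large in terms of $\omega_0$. For large $n$ we then have $|g(H)-g(H')|\ge\omega_0/2$, and all means between distinct cells lie in $[\epsilon,1-\epsilon]$.

Let $X^+$ be the equal mixture of the two random graphs from Lemma 5. They have the same means, so $X^+$ is pairwise independent. Given $X^+$, let $X^-$ have independent entries with means $d_e-\epsilon(X^+_e-d_e)\in[0,1]$. This preserves the unconditional means and multiplies each central moment on $j$ distinct pairs by $(-\epsilon)^j$.

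Let $X$ equal $X^+$ with probability $\theta=\epsilon^3/(1+\epsilon^3)$, and $X^-$ otherwise. Its mixed central moments of orders two and three vanish, so it is three-wise independent. Apply Lemma 4 to two independent copies of $X$. This gives a single noise law with risk at least $(\theta^2/8-o(1))\,\omega_0$. $\square$

## Appendix C: Proof of Theorem 2

**Part 1.** The sum $\sum_e\widetilde W_e$ estimates the number of edges with standard deviation at most $n\sqrt{\sigma_n}/\rho=o(n^2)$. Round it to the nearest feasible integer, and report the midpoint of $g$ over graphs with that many edges. This proves the upper bound.

For the lower bound, let $X,X'$ be independent uniform relabelings of two graphs attaining $\omega_n^{edge}(g)$. Each row of $\mathrm{Cov}(X)$ sums to zero. It has $2n-3$ entries for equal or adjacent pairs, each at most $1/4$ in absolute value, and its other entries are all equal. Its absolute sum is thus at most $n-3/2$. Lemma 4 now gives noise laws in $\mathcal S(n)$ with risk at least $\omega_n^{edge}(g)/2$.

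If $\sigma_n=\theta n$ with fixed $0<\theta<1$, use each relabeled graph with probability $\theta/2$. Otherwise use an Erdős–Rényi graph of the same density. For large $n$ the resulting laws lie in $\mathcal S(\theta n)$, and the risk is at least $\theta^2\omega_n^{edge}(g)/8$.

**Part 2.** Expanding over closed walks gives $\mathbb E\operatorname{tr}Z^4\le\rho^{-4}(2\tau n^4+6n^3)$. Let $\widehat W_s$ be BAK's estimator, which keeps the $s$ eigenvalues of $\widetilde W$ largest in modulus. Then $\|\widehat W_s-\widetilde W\|_{op}\le n/(\rho\sqrt s)$. Since $\|\cdot\|_\square\le\|\cdot\|_{op}/n$,
$$\mathbb E\|\widehat W_s-W\|_\square\le\rho^{-1}\big[s^{-1/2}+(2\tau+6/n)^{1/4}\big].$$
Report the midpoint of $g$ over graphs within cut norm $\delta/2$ of $\widehat W_s$, or $g(0)$ if there are none. The error is at most $\omega^{cut}_{n,\delta}(g)/2$ when this set contains $W$, and at most $1$ always. Let $n,s\to\infty$, then $\tau\downarrow0$, then $\delta\downarrow0$.

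For the lower bound, fix $\tau$ and a small $\epsilon>0$. By Szemerédi's regularity lemma (see Lovász 2012), there is $K$ such that every large $W$ has the following structure. All but $\epsilon n$ vertices lie in $J$ cells of equal size $m$, where $1/\epsilon\le J\le K$. For all but $\epsilon J^2$ pairs of cells, with densities $d_{ij}$,
$$\Big|\sum_{v\in S}W(v,A)-d_{ij}|S||A|\Big|\le\epsilon m^2\quad\text{for all }S\subset V_i,\ A\subset V_j. \tag{C.1}$$
Let $\delta=\epsilon/(4K^2)$, and let $W,W'$ attain $\omega^{cut}_{n,\delta}(g)$. Then $W'$ satisfies (C.1) with $2\epsilon$ on the same pairs.

On each such pair, both graphs have total degree deviation $O(\epsilon m^2)$. The first step of Lemma 3 makes them $\lfloor d_{ij}m\rfloor$-regular with $O(\epsilon m^2)$ edits. Delete all other edges. We obtain $H,H'$ that fit one template, lie within $O(\epsilon)$ of $W,W'$, and satisfy (C.1) with $O(\epsilon)$ on every pair of cells, with densities $r_{ij}/m$.

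Apply Lemma 5. Up to $o(1)$ in total variation, any $2k$ vertices have independent uniform images. Consider a product $\prod(X_e-d_e)$ over at most $k$ distinct pairs, and fix all images except those of one pair $uv$. The remaining factors form a function of $\phi(u)$ times a function of $\phi(v)$, both bounded by $1$. By (C.1), the expected product is $O(\epsilon)+o(1)$.

So any $k$ entries are within $O_k(\epsilon)+o(1)$ of independent. For small $\epsilon$, the laws from Lemma 4 lie in $\mathcal I_k(\tau)$. The risk is then at least $\omega^{cut}_{n,\delta}(g)/2-O(\epsilon)-o(1)$. Let $\epsilon\downarrow0$. $\square$

## Appendix D: Proof of Theorem 3

**Part 1, lower bound.** Suppose $U\rightsquigarrow U_{obs}$. Sample independent points $x_1,\dots,x_n$. Independently for each pair, let $(W_e,Y_e)$ equal $(1,1),(1,0),(0,1),(0,0)$ with probabilities $a,\ w-a,\ b,\ 1-w-b$, evaluated at its endpoints. Then $W$ and $Y$ are random graphs sampled from $U$ and $U_{obs}$.

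For distinct $e,e'$, the probability $\mathbb P(W=\Gamma,\ Y_e=Y_{e'}=1)$ is the integral of a product with one factor per pair. Choose an endpoint $v$ of $e$ outside $e'$. Apart from the factor for $e$, all factors involving $x_v$ are $\mathcal F$-measurable in $x_v$. By (3.1), we may replace the factor $a$ or $b$ at $e$ by $(1-p)w$ or $q(1-w)$. We can then do the same at $e'$. The same argument applies to a single pair. Hence the law of $Y$ given $W$ lies in $\mathcal I_2$.

If also $U'\rightsquigarrow U_{obs}$, the two constructions give $Y$ the same distribution. Under them, $g(W)$ converges in mean to $g(U)$ and to $g(U')$. The triangle inequality gives $\liminf R_n\ge|g(U)-g(U')|/2$.

**Part 1, upper bound.** We adapt the compactness proof of Lovász and Szegedy (2007). We use the weak regularity lemma in this form: given finitely many bounded kernels, any finite partition has a refinement on which each kernel is within $1/j$ of its block averages in cut norm. The size of the refinement depends only on $j$, the initial size, and the number of kernels and their bound.

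**Lemma 6.** *Let $w_n,a_n,b_n$ be symmetric kernels with $0\le a_n\le w_n$ and $0\le b_n\le1-w_n$. Let $\mathcal P_{n,j}$ be partitions, increasing in $j$ and of size bounded in terms of $j$, on which $w_n$ is within $1/j$ of its block averages in cut norm. Suppose that for each $j$, both integrals in (3.1) tend to zero in $L^1(dx)$ for the indicators $h$ of all parts of $\mathcal P_{n,j}$. Then a subsequence of $(w_n,a_n+b_n)$ converges in cut distance to a pair $U\rightsquigarrow U_{obs}$.*

*Proof.* Choose partitions $\mathcal Q_{n,j}$, increasing in $j$ and refining $\mathcal P_{n,j}$, that approximate all three kernels within $1/j$. Pass to a subsequence on which, for each $j$, the pattern of refinements stabilizes and all part sizes and block averages converge.

The limits define a probability space generated by increasing finite partitions $\mathcal Q_j$, with coarsenings $\mathcal P_j$. They also define three bounded martingales, whose limits we call $w,a,b$. These satisfy the same inequalities. Approximation at level $j$ shows that $w_n\to w$ and $a_n+b_n\to a+b$ in cut distance.

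Let $\mathcal F$ be generated by the $\mathcal P_j$. Bounds on integrals over rectangles made of parts pass to the limit, and extend to all measurable rectangles by approximation. So $w$ is within $1/j$ of its $\mathcal P_j$-averages in cut norm. It follows that $\|w-\mathbb E[w\mid\mathcal F\otimes\mathcal F]\|_\square\le2/j$ for all $j$, so $w$ has an $\mathcal F\otimes\mathcal F$-measurable version. Likewise (3.1) holds for indicators of parts of each $\mathcal P_j$, and hence for all bounded $\mathcal F$-measurable $h$. $\square$

Let $\mathcal R=\{(U,U_{obs}):U\rightsquigarrow U_{obs}\}$. Applying Lemma 6 with $\mathcal F$-measurable partitions shows that $\mathcal R$ is closed.

Moreover, the distance from $(W,Y)$ to $\mathcal R$ tends to zero in probability, uniformly over $\mathcal S(\sigma_n)$. To see this, choose $\mathcal P_{n,j}$ from $W$ alone, and take the entrywise products $a_n=WY$ and $b_n=(1-W)Y$. For each part, the integrals in (3.1) have expected $L^1$ norm $O(\sqrt{\sigma_n/n})$. If the claim failed, we could select outcomes bounded away from $\mathcal R$ along which these norms tend to zero for every $j$. This contradicts Lemma 6.

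Now report the midpoint of $g$ over those $U$ for which $(U,Y)$ is within $\epsilon$ of $\mathcal R$, or zero if there are none. This set contains $W$ with probability tending to one. Because $\mathcal R$ is compact and $g$ is continuous, the largest range of $g$ over such a set tends to the supremum in the theorem as $\epsilon\downarrow0$.

**Part 2.** Expand $t(F,W+Z)=\sum_{S\subset E(F)}t_S$, where $t_S$ carries $Z$ on the edges in $S$ and $W$ elsewhere. Densities multiply over components, so assume that $F$ is a tree.

If $|S|=1$, then $t_S$ is linear in $Z$ with coefficients $O(n^{-2})$. Its standard deviation is $O(\sqrt{\sigma_n}/n)=O(\sigma_n/n)$.

If $|S|\ge2$, take two pendant edges of the smallest subtree containing $S$. They belong to $S$, and the branches beyond them are disjoint and carry no noise. Summing over these branches gives two factors of the form $n^{-1}\sum_vZ(x,v)h(v)$, with deterministic $0\le h\le1$. Each has second moment $O(\sigma_n/n)$, and the remaining factors are bounded. So $\mathbb E|t_S|=O(\sigma_n/n)$.

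**Part 3.** The upper bound is trivial if $p+q>1/2$. Otherwise $|Z|\le2$, and we use the estimator $t(F,\widetilde W)$.

If some vertex of $F$ meets exactly one edge of $S$, summing over its image first gives $\mathbb E|t_S|=O(\sqrt{\sigma_n/n})$. Any other nonempty $S$ contains a cycle, hence a path with $\gamma-1$ edges. Now $|Z_e|$ is an affine function of $Y_e$ with mean at most $4(p+q)$. So each row average of $|Z|$ is at most $4(p+q)$ plus an error of mean absolute value $O(\sqrt{\sigma_n/n})$. Bound the factors off the path by $2$, and sum along the path from one end. This gives $\mathbb E|t_S|\le C_F(p+q)^{\gamma-1}+o(1)$.

For the lower bound, let $L=\lceil1/\max(p,q)\rceil\ge2$. On the uniform space $[L]$, put $\chi(x,y)=\mathbf 1\{x=y\}-1/L$ and
$$U=\tfrac12,\qquad U'=\tfrac12+\theta\chi,\qquad U_{obs}=q+\rho U',\qquad|\theta|\le\tfrac14.$$
Taking $a=(1-p)U'$ and $b=q(1-U')$ shows that $U'\rightsquigarrow U_{obs}$. We also have $U\rightsquigarrow U_{obs}$, with trivial $\mathcal F$, by the following choices.

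- If $q\ge p$, take $\theta>0$, $a=(1-p)/2$ and $b=q/2+\rho\theta\chi$.
- If $p>q$, take $\theta<0$, $a=(1-p)/2+\rho\theta\chi$ and $b=q/2$.

In both cases $0\le a,b\le1/2$ by the choice of $L$, and (3.1) holds because the rows of $\chi$ average to zero. Finally,
$$t(F,U')-t(F,U)=\sum_{S\ne\emptyset}2^{|S|-|E(F)|}\,\theta^{|S|}\,t(S,\chi).$$
Terms in which $S$ has a vertex of degree one vanish. Each $\gamma$-cycle has $t(S,\chi)=(L-1)L^{-\gamma}$. Every other term has $|S|>\gamma$ and, by the path bound, $|t(S,\chi)|\le(2/L)^{\gamma-1}$. For $|\theta|$ small in terms of $F$, the $\gamma$-cycles dominate. The difference is then at least $c_FL^{1-\gamma}$ in absolute value, and part 1 applies. $\square$

## Appendix E: Proof of Theorem 4

Let $q\le\lambda\alpha$. Pairwise independence gives
$$\sum_v\operatorname{Var}Z(v,A)\le\rho^{-2}\sum_{u,v}\mathbb EY(u,v)\le\rho^{-2}(\lambda+2)\alpha n^2.$$
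So (A.1) holds with $\zeta=O((n\alpha)^{-1/2})$.

Fix $\eta_1\le1$ and $\epsilon\le\eta_1/2$. Choose $T$ large and then $\eta\le\eta_1/2$ small, so that the quantity $\varepsilon$ in Proposition 1 is at most $\epsilon$ for large $n$. A graph within $\|\cdot\|_1$-distance $\alpha\eta_1/2$ of $\mathcal W_n(\alpha,\eta)$ belongs to $\mathcal A=\mathcal W_n(\alpha,\eta_1)$. The range of $g$ on $\mathcal A$ has length at most $4$.

For the upper bound, report the midpoint of $g$ over $\{W^*\in\mathcal A:W^*\equiv\widehat W\}$, or $g(0)$ if this set is empty. Proposition 1(1) and Markov's inequality give
$$R_n^\eta(g)\le\tfrac12\omega_n^{\eta_1}(g)+\epsilon+8\epsilon/\eta_1.$$

For the lower bound, apply Proposition 1(2) to a pair attaining $\omega_n^\eta(g)$. The resulting $H,H'$ lie in $\mathcal A$, and Lemma 5 gives means $d_e\le\alpha$. If $q\ge(1-p)\alpha$, then $q/d_e+p/(1-d_e)\ge(1-p)+p=1$. Lemma 4 therefore yields
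$$R_n^{\eta_1}(g)\ge\tfrac12\omega_n^\eta(g)-\epsilon-o(1).$$
In both displays let $n\to\infty$, and then let $\eta$, $\epsilon$ and $\eta_1$ decrease to zero in that order. $\square$

## References

Alon, N. and Nussboim, A. (2008). $k$-wise independent random graphs. *FOCS*. arXiv:0804.1268.

Balachandran, P., Airoldi, E. M. and Kolaczyk, E. D. (2013). Inference of network summary statistics through nonparametric network denoising. arXiv:1310.0423.

Balachandran, P., Kolaczyk, E. D. and Viles, W. D. (2017). On the propagation of low-rate measurement error to subgraph counts in large networks. *J. Mach. Learn. Res.* 18.

Böker, J. (2021). Graph similarity and homomorphism densities. *ICALP*. arXiv:2104.14213.

Böker, J., Levie, R., Huang, N., Villar, S. and Morris, C. (2023). Fine-grained expressivity of graph neural networks. *NeurIPS*. arXiv:2306.03698.

Chang, J., Kolaczyk, E. D. and Yao, Q. (2022). Estimation of subgraph densities in noisy networks. *J. Amer. Statist. Assoc.* 117.

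Csiszár, I. and Narayan, P. (1988). The capacity of the arbitrarily varying channel revisited: positivity, constraints. *IEEE Trans. Inform. Theory* 34.

Dan, S. (2026). Two-sample testing for random graphs without vertex correspondence. arXiv:2610.07503.

Dell, H., Grohe, M. and Rattan, G. (2018). Lovász meets Weisfeiler and Leman. *ICALP*. arXiv:1802.08876.

Dvořák, Z. (2010). On recognizing graphs by numbers of homomorphisms. *J. Graph Theory* 64.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica* 19.

Grebík, J. and Rocha, I. (2022). Fractional isomorphism of graphons. *Combinatorica* 42.

Hladký, J. and Hng, E. K. (2023). Approximating fractionally isomorphic graphons. *European J. Combin.* 113.

Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. *STOC*.

Lovász, L. (2012). *Large Networks and Graph Limits*. American Mathematical Society.

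Lovász, L. and Szegedy, B. (2007). Szemerédi's lemma for the analyst. *Geom. Funct. Anal.* 17.

MacDonald, P. W. and Kolaczyk, E. D. (2026). Inference for subgraph densities in noisy dynamic networks. arXiv:2608.05407.

Ramana, M. V., Scheinerman, E. R. and Ullman, D. (1994). Fractional isomorphism of graphs. *Discrete Math.* 132.

Shen, H. and Kolaczyk, E. D. (2026). Consistent identification of top-$K$ nodes in noisy networks. arXiv:2605.24734.

Tinhofer, G. (1986). Graph isomorphism and theorems of Birkhoff type. *Computing* 36.

Zalesky, A., Fornito, A. and Bullmore, E. (2012). On the use of correlation as a measure of network connectivity. *NeuroImage* 60.
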